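\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\start}{\mathord{\triangleright}}

\begin{document}

\title{Strategies that cannot be overtaken in finite Markov decision processes: existence is complete analytic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study finite Markov decision processes (MDPs) in which the decision maker wants to reach a target state. A strategy is overtaking optimal if no other strategy, pure or randomized, gives a strictly higher probability of having reached the target at every sufficiently long finite horizon. Such a strategy need not exist, and we determine how complicated the existence question is. Along any line segment of MDPs, the parameters at which an overtaking optimal strategy exists form an analytic subset of $[0,1]$. We prove that every analytic subset arises in this way. Six states suffice, with many actions and with positive but non-generic transition probabilities. Hence no Borel condition on the transition probabilities characterizes existence. For rational transition probabilities, existence is $\Sigma^1_1$-complete.

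We also ask which strategies are needed. Whenever an overtaking optimal strategy exists, a pure Markov one exists. Yet some six-state MDP with rational transition probabilities has overtaking optimal strategies, none of which is computable, or even hyperarithmetical. The same results hold when the goal is to avoid a state.

\bigskip
\noindent\emph{JEL classification:} C61, C73.

\noindent\textbf{Keywords:} Markov decision process, reachability, safety, overtaking optimality, analytic set.

\section{Introduction}

A decision maker controls a Markov decision process (MDP) with finitely many states and actions. Under a reachability objective he wants the play to visit a given state $s^*$, and under a safety objective he wants it to stay away from $s^*$. If the horizon is known, or infinite, dynamic programming solves both problems.

Ashkenazi-Golan, Flesch, Predtetchinski and Solan (2019), henceforth AFPS, asked what he should do if he only knows that the horizon is long. In their terminology, one strategy \emph{overtakes} another if it does strictly better at all large horizons. It \emph{weakly overtakes} the other if it does at least as well at all large horizons, and strictly better at infinitely many. A strategy is \emph{overtaking optimal} if nothing overtakes it, and \emph{strongly overtaking optimal} if nothing weakly overtakes it.

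These requirements look mild, but AFPS found a small MDP in which every strategy is overtaken (their Example~2). Their positive results all deliver stationary strategies. Two of them restrict the competitors, to pure strategies in deterministic MDPs and to stationary strategies in generic MDPs (their Theorems~4 and~10). The third assumes that, at each initial state, one strategy weakly overtakes all others (their Theorem~9).

Two basic questions remain. Which MDPs have an overtaking optimal strategy? And when there is one, how simple can it be taken to be? One might hope for a criterion in terms of eigenvalues or of the asymptotics of finite-horizon values, and for strategies that are stationary or periodic. We find the exact complexity of the existence question, and both hopes fail.\medskip

\noindent\textbf{Our contribution.} Throughout, competitors may randomize. Each result holds both for overtaking optimality and for strong overtaking optimality.

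(I) For reachability objectives we prove the following.

(I.1) In every MDP that has an overtaking optimal strategy, some pure Markov strategy is overtaking optimal. For fixed state and action sets, the transition laws that admit such a strategy form an analytic set. This is Theorem~\ref{thm-upper}.

(I.2) Conversely, for every analytic set $E\subseteq[0,1]$ there are two transition laws $p_0,p_1$ on six states such that $(1-\theta)p_0+\theta p_1$ admits an overtaking optimal strategy exactly when $\theta\in E$. The action sets do not depend on $E$. This is Theorem~\ref{thm-universal}, our main result. It rules out every criterion that is built from countably many comparisons of Borel functions of the transition probabilities.

(I.3) For rational transition probabilities, existence is $\Sigma^1_1$-complete, already on one fixed segment of six-state MDPs. In particular, it stays undecidable with an oracle for the halting problem, or for all of first-order arithmetic. This is Theorem~\ref{thm-rational}(a).

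(I.4) Some rational six-state MDP has overtaking optimal strategies but no hyperarithmetical one (Theorem~\ref{thm-rational}(b)). There is also a segment of six-state MDPs that all have an overtaking optimal strategy, on which no such strategy can be chosen as a Borel function of the MDP (Theorem~\ref{thm-selection}).

(II) The same statements hold for safety objectives. They also hold, with five states, when strategies are compared by their expected finite-horizon sums of payoffs.

In our six-state MDPs, all transition probabilities out of non-target states can be taken arbitrarily close to $1/6$. These MDPs have many actions, and they are not generic in the sense of AFPS.\medskip

\noindent\textbf{Proof techniques.} Result (I.1) uses convexity and compactness. The lower bounds all follow from Theorem~\ref{thm-tree}, which matches the overtaking optimal strategies of an MDP with the infinite branches of an arbitrary computable tree.

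We design an MDP in which backward induction carries out a program that repeatedly replaces a node of the tree by its parent. A strategy runs forward in time, so it meets this computation in reverse and has to move from parents to children. A minimax argument shows that a strategy is overtaken unless it follows an infinite backward orbit of backward induction. Such an orbit might pass through value vectors that do not represent a correct computation, and one state of the MDP serves to detect this. Comparison with a myopic strategy then forces the orbit to pass through infinitely many nodes. In the other direction, a strategy that follows a branch is optimal for infinitely many lotteries over two consecutive horizons, and this protects it from being weakly overtaken.\medskip

\noindent\textbf{Related literature.} The notions of AFPS descend from those of Stern (1984), M\'eder et al.\ (2012) and Flesch et al.\ (2017), and the last paper also has examples of non-existence. They differ from the notions that ask one strategy to keep up with all others, for which see Denardo and Rothblum (1979) and Nowak and Vega-Amaya (1999). We make no claim about the latter.

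The closest work on the side of techniques is Balaji et al.\ (2019). They simulate counter programs by backward induction, and deduce that finding an optimal action for a given horizon, written in binary, is EXPTIME-complete. Like them, we obtain subtraction by measuring values against an offset, and we pass from a terminal payoff to reachability. Varonka and Watanabe (2025) study forward orbits of backward induction as orbits of piecewise affine maps. Our problem has no given horizon, and it leads to backward orbits.

The coding of two stacks by a point of the plane goes back to Moore (1990) and Koiran et al.\ (1994). That recurrence conditions lead to $\Sigma^1_1$-completeness is a theme of Harel (1986). Our minimax step is a dynamic form of the link between undominated and Bayes decisions in Wald (1950). For finite MDPs, high undecidability is known for objectives given by formulas of a probabilistic temporal logic (Br\'azdil et al., 2006). Piribauer and Baier (2023) prove that several problems with a single numerical objective are at least as hard as the Positivity problem for linear recurrences.\medskip

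\noindent\textbf{Organization of the paper.} Section~2 gives the definitions, and Section~3 an example. Section~4 proves the results that hold in all MDPs. Section~5 contains the construction, and Section~6 derives the main results from it. Section~7 deals with safety objectives and payoffs, and Section~8 lists open questions.

\section{The model}

\subsection{MDPs with a reachability or a safety objective}

\noindent\textbf{The model.} We use the setting of AFPS. There is a finite set $S$ of states, containing $s^*$. Each state $s$ has a nonempty finite set $A(s)$ of actions, and a transition law $p$ gives the distribution $p(\cdot|s,a)$ of the next state. The state and the action at period $t\in\NN=\{1,2,\ldots\}$ are $s_t$ and $a_t$. The initial state $s_1\neq s^*$ is fixed and omitted from the notation. We write $t^*$ for the period of the first visit to $s^*$. What happens afterwards is irrelevant, so we take $s^*$ to be absorbing, with a single action.\medskip

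\noindent\textbf{Strategies.} A strategy assigns a probability distribution on $A(s_t)$ to each finite sequence $(s_1,a_1,\ldots,s_t)$. It is \emph{pure} if it never randomizes, \emph{Markov} if it depends only on $(t,s_t)$, and \emph{stationary} if it depends only on $s_t$. With the product topology, the strategies form a compact metrizable space $\Sigma$. A strategy $\sigma$ induces a probability measure $\PP_\sigma$ on plays, with expectation $\EE_\sigma$.

We use two standard facts. A lottery over countably many strategies induces the same measure on plays as some single strategy (Kuhn, 1953). For every strategy there is a Markov strategy under which each pair $(s_t,a_t)$ has the same distribution (Derman and Strauch, 1966).\medskip

\noindent\textbf{Overtaking optimality.} The performance of $\sigma$ at horizon $t$ is $J_t(\sigma)=\PP_\sigma(t^*\le t)$ for a reachability objective, and $J_t(\sigma)=-\PP_\sigma(t^*\le t)$ for a safety objective. A strategy $\tau$ \emph{overtakes} $\sigma$ if $J_t(\tau)>J_t(\sigma)$ for all large $t$. It \emph{weakly overtakes} $\sigma$ if $J_t(\tau)\ge J_t(\sigma)$ for all large $t$, and the inequality is strict infinitely often. We call $\sigma$ \emph{overtaking optimal} if no $\tau\in\Sigma$ overtakes it, and \emph{strongly overtaking optimal} if no $\tau\in\Sigma$ weakly overtakes it. The second property implies the first.

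\subsection{MDPs with a terminal payoff}

As an auxiliary model we use MDPs without a target. An \emph{MDP with a terminal payoff} has a finite state set $Z$, finite action sets, a transition law $q$ and a function $r\colon Z\to\RR$. The performance at horizon $t$ is $J_t(\sigma)=\EE_\sigma[r(s_t)]$, and overtaking is defined as above. A Doob transform turns this model into one with a reachability objective.

\begin{lemma}\label{lem-doob}
Consider an MDP with a terminal payoff. Let $\rho=|Z|/(|Z|+1)$ and $w=1-\eta r$, where $\eta>0$. On $S=Z\cup\{s^*\}$ define
\[
p(z'|z,a)=\rho\, q(z'|z,a)\,\frac{w(z')}{w(z)}\qquad(z,z'\in Z),
\]
and assign the remaining probability to $s^*$. For small $\eta$ this is an MDP with a reachability objective that has the same overtaking and weak overtaking relations as the given MDP.
\end{lemma}

\begin{proof}
For small $\eta$ we have $w>0$ and $\sum_{z'\in Z}p(z'|z,a)<1$. The histories that avoid $s^*$ are the histories of the given MDP, so the strategies of the two MDPs can be identified. Along such a history the ratios $w(z')/w(z)$ telescope. Thus, with $J_t$ denoting the expected terminal payoff under $q$,
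\begin{equation}\label{eq-doob}
\PP_\sigma(t^*>t)=\frac{\rho^{t-1}}{w(s_1)}\,\bigl(1-\eta J_t(\sigma)\bigr).
\end{equation}
So at each horizon the two MDPs rank the strategies in the same way.
\end{proof}

\subsection{Trees and analytic sets}

A \emph{tree} on a countable set is a nonempty collection of finite sequences from that set, called \emph{nodes}, that is closed under taking initial segments. It is \emph{computable} if membership in it is decidable. A \emph{branch} is an infinite sequence whose finite initial segments are all nodes. For a tree on $\{0,1\}^k\times\NN$, the \emph{value} of the branch $((b_n,m_n))_{n\in\NN}$ is the point $\sum_n 2^{-n}b_n$ of $[0,1]^k$.

A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of the product with another Polish space. It is \emph{coanalytic} if its complement is analytic. An analytic set is \emph{complete analytic} if every analytic subset of the Cantor set is its preimage under some continuous map. Such a set is not Borel. We need two classical facts (Kechris, 1995, Sections 25 and 35).
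\begin{itemize}
\item[(F1)] Every analytic subset of $\{0,1\}^\NN$ is the projection of the set of branches of a tree on $\{0,1\}\times\NN$. Hence every analytic subset of $[0,1]$ is the set of values of the branches of such a tree.
\item[(F2)] There are disjoint coanalytic sets $C_1,C_2\subseteq[0,1]$ such that no Borel set contains $C_1$ and is disjoint from $C_2$.
\end{itemize}

A condition is \emph{arithmetical} if it arises from a decidable one by finitely many quantifiers over integers. A set of integers is $\Sigma^1_1$ if it has the form $\{n: P(n,\omega)\text{ for some }\omega\in\NN^\NN\}$ with $P$ arithmetical. It is \emph{$\Sigma^1_1$-complete} if, in addition, every $\Sigma^1_1$ set is its preimage under a computable map. A set is \emph{hyperarithmetical} if both it and its complement are $\Sigma^1_1$, and a function is hyperarithmetical if its graph is. This class contains everything computable, and everything computable from one of its members. The next two facts are due to Kleene (see Rogers, 1967, Chapter 16).
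\begin{itemize}
\item[(F3)] There are uniformly computable trees $\calT_1,\calT_2,\ldots$ on $\NN$ such that $\{n:\calT_n\text{ has a branch}\}$ is $\Sigma^1_1$-complete.
\item[(F4)] Some computable tree on $\NN$ has a branch but no hyperarithmetical branch.
\end{itemize}

One object \emph{computes} another if some algorithm produces the second when it may query the first. A query to a strategy returns one of its probabilities, up to any requested rational accuracy. A strategy is computable, or hyperarithmetical, if a function of that kind answers these queries.

\section{Reachability objectives: An illustrative example}

We first show that overtaking optimal strategies can exist while no stationary one does. We describe the example by a terminal payoff. Lemma~\ref{lem-doob} converts it into a four-state MDP with a reachability objective.

\begin{example}\label{ex}
The states are $x,y,z$, and each has the actions $0$ and $1$. The terminal payoff is $1$ in $x$ and $0$ elsewhere. The transitions are
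\[
q(x|s,a)=\frac{2+a-\mathbf 1_{\{s=y\}}}{6},\qquad q(y|s,a)=\frac{1+a}{6},
\]
and the remaining probability goes to $z$. Write $\alpha_t=\PP_\sigma(a_t=1)$. For $t\ge2$ we have $\PP_\sigma(s_t=y)=(1+\alpha_{t-1})/6$, and therefore
\[
J_{t+1}(\sigma)=\frac{11+6\alpha_t-\alpha_{t-1}}{36}.
\]
\end{example}

\begin{claim}
In Example~\ref{ex}, every stationary strategy is overtaken.
\end{claim}

\begin{proof}
A stationary strategy induces a Markov chain with positive transition probabilities. So $\alpha_t$ converges, and its limit is below $1$ unless action $1$ is always played. Hence always playing $1$ overtakes every other stationary strategy. It is itself overtaken by playing $1$ with probability $\alpha_t=1-7^{-t}$, since then $6\alpha_t-\alpha_{t-1}=5+7^{-t}$.
\end{proof}

\begin{claim}
In Example~\ref{ex}, playing $0$ at odd periods and $1$ at even periods is strongly overtaking optimal.
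\end{claim}

\begin{proof}
A strategy that does at least as well at all large horizons has $6\alpha_t-\alpha_{t-1}\ge6$ for all large even $t$. This forces $\alpha_t=1$ and $\alpha_{t-1}=0$. The two performances are then eventually equal.
\end{proof}

The alternating strategy is safe because it keeps repeating the optimal end of a finite-horizon problem. Here these repetitions do not interfere with each other. In Section~5, each repetition will have to be consistent with the earlier play, and the consistent choices will form a tree.

\section{Reachability objectives: General MDPs}

The definition of overtaking optimality quantifies over all competitors. Because competitors can be mixed, this quantifier can be replaced by quantifiers over integers.

\begin{theorem}\label{thm-upper}
For MDPs with a reachability objective, the following statements hold, and so do their analogues for strong overtaking optimality.
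\begin{itemize}
\item[(a)] Fix the state and action sets. The set of pairs $(p,\sigma)$ such that $\sigma$ is overtaking optimal under $p$ is Borel. Hence the set of transition laws that admit an overtaking optimal strategy is analytic.
\item[(b)] If an MDP has an overtaking optimal strategy, then it has a pure Markov one.
\item[(c)] The set of (codes of) MDPs with rational transition probabilities that have an overtaking optimal strategy is $\Sigma^1_1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $T,t,m\in\NN$ with $t\ge T$, let $C(T,t,m)$ be the set of pairs $(p,\sigma)$ for which some strategy $\tau$ satisfies
\begin{equation}\label{eq-C}
J_n(\tau)\ge J_n(\sigma)\ \text{ for all }n\ge T,\qquad\text{and}\qquad J_t(\tau)\ge J_t(\sigma)+\tfrac1m .
\end{equation}
This set is closed, since $\Sigma$ is compact and each $J_n$ is jointly continuous in the transition law and the strategy. Put $C(T,t)=\bigcup_m C(T,t,m)$.

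The strategy $\sigma$ is overtaken if and only if there is $T$ such that $(p,\sigma)\in C(T,t)$ for all $t\ge T$. Necessity is clear. For sufficiency, choose a witness $\tau_t$ for each $t\ge T$, and take a lottery that gives each of them positive probability. In the same way, $\sigma$ is weakly overtaken if and only if there is $T$ such that $(p,\sigma)\in C(T,t)$ for infinitely many $t$. Both conditions are Borel.

(b) Fix $p$, and regard $C(T,t,m)$ and $C(T,t)$ as sets of strategies. Suppose that every pure Markov strategy is overtaken. It suffices to show that every Markov strategy $\sigma$ is overtaken. Drawing an action from $\sigma$ independently for each period and state gives a probability measure $\mu$ on the pure Markov strategies, and $J_n(\sigma)=\int J_n\,d\mu$ for all $n$.

We first show that $\mu(C(T,t))>0$ implies $\sigma\in C(T,t)$. Take $m$ with $c=\mu(C(T,t,m))>0$, and take $N\ge t$. Divide the pure Markov strategies into finitely many classes according to their first $N$ periods. If a class meets $C(T,t,m)$, attach to it a witness of \eqref{eq-C} for one of its members. Otherwise attach to it any of its members. Choose a class according to $\mu$ and play the attached strategy. The resulting strategy $\tau^N$ satisfies $J_n(\tau^N)\ge J_n(\sigma)$ for $T\le n\le N$, and $J_t(\tau^N)\ge J_t(\sigma)+c/m$. A limit point of $(\tau^N)$ shows that $\sigma\in C(T,t)$.

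By the criterion in (a), the set $\bigcap_{t\ge T}C(T,t)$ has positive $\mu$-measure for some $T$. Hence $\sigma$ belongs to this set, and is overtaken. If instead every pure Markov strategy is weakly overtaken, then $\limsup_t C(T,t)$ has positive measure for some $T$. Infinitely many of the sets $C(T,t)$ then have positive measure, so $\sigma$ is weakly overtaken.

(c) Let $p$ be rational and $\sigma$ be pure Markov. By compactness, $(p,\sigma)\in C(T,t,m)$ if and only if, for each $N\ge t$, the inequalities in \eqref{eq-C} up to horizon $N$ have a solution. This is a finite system of polynomial inequalities whose rational coefficients are computed from $p$ and finitely many values of $\sigma$. Its solvability is decidable by Tarski's theorem. So the criteria in (a) are arithmetical, and (b) completes the proof.
\end{proof}

\section{Reachability objectives: MDPs with six states}

A \emph{six-state family} is a collection $(\calM_\theta)_{\theta\in[0,1]^k}$ of MDPs with a reachability objective that have the same six states, including $s^*$, and the same action sets, and whose transition probabilities are affine functions of $\theta$ with rational coefficients. We also require all transition probabilities out of non-target states to be positive.

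\begin{theorem}\label{thm-tree}
Let $\calT$ be a computable tree on $\{0,1\}^k\times\NN$. There is a six-state family such that, for every $\theta\in[0,1]^k$ and every initial state:
\begin{itemize}
\item[(a)] Every branch of $\calT$ with value $\theta$ computes a pure Markov strategy that is strongly overtaking optimal in $\calM_\theta$.
\item[(b)] Every overtaking optimal strategy $\sigma$ in $\calM_\theta$ computes a branch $\beta(\sigma)$ of $\calT$ with value $\theta$. Here $\beta$ is a Borel map on $\Sigma$ that does not depend on $\theta$.
\end{itemize}
The transition probabilities out of non-target states can be taken arbitrarily close to $1/6$.
\end{theorem}

The link between trees and MDPs is the following object. A \emph{planar machine} consists of
\begin{itemize}
\item a closed rectangle $R\subset\RR^2$ with sides parallel to the axes, divided into at least two closed \emph{cells} by finitely many horizontal and vertical \emph{cutting lines};
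\item for each cell $a$, an affine map $g_a\colon\RR^2\to\RR^2$ that sends $a$ into the interior of $R$;
\item a point $v^*\in R$ and a number $\gamma>0$ with $d(v^*)\ge\gamma$, where $d(v)$ is the distance from $v$ to the nearest cutting line.
\end{itemize}
All data are rational and independent of $\theta$, except that the constant terms of the maps $g_a$ may be affine functions of $\theta$ with rational coefficients. If $v\in R$ and $d(v)>0$, we write $a(v)$ for the cell of $v$ and put $g(v)=g_{a(v)}(v)$. Let $a^*=a(v^*)$.

A \emph{backward run} is a sequence $(v_t)_{t\ge t_0}$ in $R$ with $d(v_t)>0$ and $v_t=g(v_{t+1})$ for all $t\ge t_0$. It is \emph{recurrent} if $a(v_t)=a^*$ for infinitely many $t$. It is \emph{regular} if $t_0=1$, if $d(v_t)\ge\gamma$ for all $t$, and if for infinitely many $T$
\begin{equation}\label{eq-regular}
a(v_{T+1})=a^*\quad\text{and}\quad v_T\text{ lies on the segment between }v^*\text{ and }g(v^*).
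\end{equation}

We prove Theorem~\ref{thm-tree} in four steps.
\begin{itemize}
\item[Step 1:] We build a planar machine in which every branch with value $\theta$ gives a regular backward run, and every recurrent backward run gives a branch with value $\theta$.
\item[Step 2:] We build a five-state MDP with a terminal payoff in which the cells are actions and backward induction simulates $g$.
\item[Step 3:] We show that playing the cells of a regular backward run is strongly overtaking optimal.
\item[Step 4:] We show that every overtaking optimal strategy reveals the cells of a recurrent backward run.
\end{itemize}

\bigskip
\noindent\textbf{Proof of Step 1:} We describe a program with two stacks and represent it in the plane.

\emph{Configurations.} The stack symbols are $0,\ldots,N-1$ for a large $N$, and we call $1,\ldots,N-2$ \emph{proper}. Among the proper symbols are two markers $\start$ and $\#$, and two symbols that stand for bits. A number in $[0,1)$ represents the infinite stack of its digits in base $N$, with the first digit on top; expansions that end in $(N-1)(N-1)\cdots$ are not used. Let $y_0$ represent $\#\#\#\cdots$.

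The program has labels $0,\ldots,n$. A \emph{configuration} is a point $(j+x,y)$, where $j$ is a label, $x\in(0,1)$ is the left stack, and $y\in(0,1)\cup(2,5)$. If $y\in(0,1)$, it is the right stack. If $y\in(2,5)$, we regard $y-3$ as a real register. Each label carries one of the following instructions, together with the next label.
\begin{itemize}
\item \emph{Pop left:} replace $x$ by $Nx-i$, where $i$ is the top symbol. The next label may depend on $i$, and the program may crash for some $i$.
\item \emph{Push left} a proper symbol $i$: replace $x$ by $(x+i)/N$.
\item \emph{Pop right} and \emph{push right:} the same with $y$. These crash unless $y\in(0,1)$.
\item \emph{Clear:} replace $y$ by $y_0$.
\item \emph{Load} $i\in\{1,\ldots,k\}$: replace $y$ by $3+\theta_i$.
\item \emph{Shift} by $b\in\{0,1\}$: replace $y$ by $3+2(y-3)-b$. This crashes unless $y\in(2,5)$.
\end{itemize}
A crash leads to the point $(-\frac12,-\frac12)$, and so does every point that is not a configuration. In particular, a crash is permanent.

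Let $R=[-1,n+2]\times[-1,8]$. Cut it vertically at the multiples of $1/N$ in $[0,n+1]$. Cut it horizontally at $2$, at $5$, and at the multiples of $1/N$ in $[0,1]$. On the part of a cell $a$ that is off the cutting lines, one step of the program is an affine map $g_a$. This map sends the closed cell into $[-\frac12,n+1]\times[-\frac12,7]$, which lies in the interior of $R$.

\emph{The program.} Fix an effective one-to-one coding of finite sequences $\nu$ from $\{0,1\}^k\times\NN$ by words $\langle\nu\rangle$ of bits. For nonempty $\nu$, let $\nu^-$ be $\nu$ without its last term. The program repeats the following \emph{round}, and enters label $0$ only at the end of a round.
\begin{itemize}
\item[(R1)] At label $0$, pop left, and crash unless the symbol is $\start$. Go to label $1$ and clear.
\item[(R2)] Move bits from the left stack to the right stack until $\#$ is popped, and crash at any other symbol. Crash unless the word read is the code of a node $\nu=((b_1,m_1),\ldots,(b_h,m_h))$ of $\calT$ with $h\ge1$. Otherwise place the word
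\[
w_1\,\#\,\cdots\,w_k\,\#\,\start\,\langle\nu^-\rangle\,\#
\]
on the left stack, first symbol on top, where $w_i=b_{1,i}\cdots b_{h,i}$.
\item[(R3)] For $i=1,\ldots,k$: load $i$, and pop left until $\#$ is popped, shifting by each bit that is popped.
\item[(R4)] Clear, and go to label $0$.
\end{itemize}
Two stacks can simulate the tape of a Turing machine, and $\calT$ is computable. So (R2) can be implemented with finitely many labels and proper symbols, without touching the left stack below the first $\#$. This determines $n$ and $N$. In (R3), after $j$ shifts the register contains
\begin{equation}\label{eq-register}
2^j\Bigl(\theta_i-\sum_{l\le j}2^{-l}b_{l,i}\Bigr).
\end{equation}

Let $v^*=(x^*,y_0)$, where the stack $x^*$ consists of $\start$ followed by $N-2$ forever, and let $\gamma=N^{-2}$. A stack of proper symbols is at distance at least $\gamma$ from the multiples of $1/N$, so $d(v^*)\ge\gamma$. This completes the planar machine.

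\emph{From a branch to a regular backward run.} Take a branch with value $\theta$, and let $\nu_h$ be its initial segment of length $h$. Let $c_h=(x_h,y_0)$ be the configuration with label $0$ and left stack $\start\langle\nu_h\rangle\#\#\cdots$. The numbers \eqref{eq-register} lie in $[0,1]$, so for $h\ge1$ one round leads from $c_h$ to $c_{h-1}$. During this round all stack symbols are proper, and $y\in[3,4]$ whenever the register is in use. Thus $d\ge\gamma$ throughout. Writing the rounds in reverse, one after the other, gives a backward run with $v_1=c_0$. Its sequence of cells is computable from the branch, because the cell does not depend on where $y$ lies in $[3,4]$.

Each $c_h$ lies in $a^*$, and $x_h\le x^*$. On $a^*$, the map $g$ leaves $y$ unchanged, and its first coordinate is increasing in $x$ and at least $1$. Since $x^*<1$, the point $g(c_h)$ lies between $v^*$ and $g(v^*)$. So the run is regular.

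\emph{From a recurrent backward run to a branch.} Let $t_1<t_2<\cdots$ be the indices at which the run is in a configuration with label $0$. Since crashes are permanent, the steps from $v_{t_{l+1}}$ to $v_{t_l}$ form a complete round without a crash. This round reads the code of a node $\nu_l$ and leaves $\start\langle\nu_l^-\rangle\#$ on top of the left stack. Hence $\nu_{l-1}=\nu_l^-$ for $l\ge2$, and the nodes $\nu_l$ increase to a branch. If $\nu_l$ has length $h$, then \eqref{eq-register} lies in $(-1,2)$ for $j=h-1$ and every $i$, because the $h$-th shift did not crash. Letting $h\to\infty$ shows that the branch has value $\theta$.

A cell shows the label and the top symbol of the left stack, so $\nu_l$ can be read from the cells of its round. Consequently, any sequence that agrees with the cells of the run from some point on computes the branch. The branch is the limit of the nodes read between consecutive occurrences of label $0$. With a fixed default when there is no such limit, this decoding is a Borel map on all sequences, and it does not involve $\theta$.

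\bigskip
\noindent\textbf{Proof of Step 2:} Let $Z=\{1,2,3,4,5\}$. For $u=(v,e)$, with $v=(v^1,v^2)\in\RR^2$ and $e\in\RR$, define a function on $Z$ by
\[
\phi_u=(v^1,\,v^2,\,e,\,1,\,0).
\]
States $5$ and $4$ supply an origin and a unit, and states $1$ and $2$ hold a point of the plane. State $3$ will record whether the simulation has come too close to a cutting line.

\emph{Recognizing cells.} To a vertical cutting line at $c$ attach the function $v^1-c$, and to a horizontal one at $c$ the function $v^2-c$. Let $\ell_a(v)$ be the sum of these functions over the lines to the left of the cell $a$ or below it. Let $\ell(v)$ be the sum of their positive parts over all lines. Then $\ell(v)-\ell_a(v)$ is the sum of the distances from $v$ to the lines that separate $v$ from $a$. For $v\in R$ this has three consequences. First, $\ell_a(v)=\ell(v)$ if $v\in a$. Second, $\ell(v)-\ell_a(v)\ge\operatorname{dist}(v,a)$. Third, the two largest of the numbers $\ell_a(v)$, counted with multiplicity, are $\ell(v)$ and $\ell(v)-d(v)$.

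\emph{Constants.} Let $A$ consist of the cells and one more action $\bot$, and put $g_\bot\equiv v^*$. Choose positive integers $M,D,K,B$, in this order, such that for all $\theta\in[0,1]^k$ and $v\in R$:
\begin{itemize}
\item $\|g_a(v)-g_b(v)\|_\infty\le M$ for all $a,b\in A$, and $D=M+1$;
\item $K\gamma\ge2D+2$, and $g_a(v)\in R$ for every cell $a$ with $\operatorname{dist}(v,a)\le M/K$;
\item $B\ge K|\ell_a(v)|+D+1$ for every cell $a$.
\end{itemize}
A suitable $K$ exists by compactness, because $g_a$ sends $a$ into the interior of $R$. Let $Q=R\times[0,D]$.

\emph{Actions.} Each action in $A$ has a score $\lambda_a$ and an outcome $G_a$, both affine in $u=(v,e)$:
\begin{align*}
\lambda_a(u)&=K\ell_a(v), & G_a(u)&=(g_a(v),e)\quad\text{for a cell }a,\\
\lambda_\bot(u)&=B(2e-1), & G_\bot(u)&=(v^*,D).
\end{align*}
All actions in $A$ are available in every state $z$, and we set
\[
L_{z,a}(u)=\lambda_a(u)+\phi_{G_a(u)}(z).
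\]
State $3$ has an additional action for each pair $\{a,b\}$ of distinct cells, with
\[
L_{3,\{a,b\}}(u)=\tfrac12\bigl(\lambda_a(u)+\lambda_b(u)\bigr)+D.
\]
An action is \emph{greedy for $u$} in state $z$ if it maximizes $L_{z,\cdot}(u)$ over $A(z)$. Put $\Lambda(u)=\max_{a\in A}\lambda_a(u)$. The maximum of $L_{z,\cdot}(u)$ is $\Lambda(u)+1$ in state $4$ and $\Lambda(u)$ in state $5$. So there is a continuous map $f=(f^1,f^2,f^3)\colon\RR^3\to\RR^3$ with
\begin{equation}\label{eq-f}
\max_{a\in A(z)}L_{z,a}(u)=\Lambda(u)+\phi_{f(u)}(z)\qquad\text{for all }z\in Z.
\end{equation}

\begin{claim}\label{cl-f}
Let $u=(v,e)\in Q$.
\begin{itemize}
\item[(i)] $f(u)\in Q$ and $f^3(u)\ge e$.
\item[(ii)] If $e\ge1$, then no cell is greedy for $u$ in any state.
\item[(iii)] If $f^3(u)<1$, then $d(v)>0$ and $(f^1(u),f^2(u))=g(v)$. Moreover, $a(v)$ is the only greedy action in state $5$, and no other cell is greedy in any state.
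\item[(iv)] If $e=0$ and $d(v)\ge\gamma$, then $f(u)=(g(v),0)$, and $L_{z,a(v)}(u)\ge L_{z,b}(u)+1$ for every state $z$ and every action $b\in A(z)$ other than $a(v)$.
\end{itemize}
\end{claim}

\begin{proof}
(i) Let $b\in A$ have score $\Lambda(u)$. Then $L_{3,b}(u)\ge\Lambda(u)+e$, and no action in state $3$ gives more than $\Lambda(u)+D$. So $e\le f^3(u)\le D$. Now let $a$ be greedy in a state $z\in\{1,2\}$. From $L_{z,a}(u)\ge L_{z,b}(u)$ we get $\lambda_a(u)\ge\Lambda(u)-M$ and
\[
g_b^z(v)\le f^z(u)\le g_a^z(v).
\]
Since $\Lambda(u)\ge K\ell(v)$, a cell with score at least $\Lambda(u)-M$ is within distance $M/K$ of $v$. Hence $g_a(v)$ and $g_b(v)$ lie in $R$, whether $a$ and $b$ are cells or $\bot$. As $R$ is a rectangle, $f(u)\in Q$.

(ii) Here $\lambda_\bot(u)\ge B\ge\lambda_a(u)+D+1$ for every cell $a$. The coordinates of $G_\bot(u)$ and $G_a(u)$ differ by at most $D$. So $\bot$ is strictly better than $a$ in every state.

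(iii) Every action in state $3$ gives less than $\Lambda(u)+1$. For $\bot$ this says that $\lambda_\bot(u)<\Lambda(u)-M$, so $\Lambda(u)=K\ell(v)$. For a pair of cells with the two highest scores it then says that $D-Kd(v)/2<1$, that is, $Kd(v)>2M$. Thus $d(v)>0$, and the score of $a(v)$ exceeds all other scores by more than $M$. So $a(v)$ is the only greedy action in states $1,2,4,5$, and it is strictly better than every other cell in state $3$.

(iv) The score of $a(v)$ exceeds that of $\bot$ by at least $D+1$, and that of each other cell by at least $2D+2$. It therefore exceeds the average score of each pair by at least $D+1$. The remaining terms in $L_{z,\cdot}(u)$ differ by at most $D$. This gives the inequality, and then \eqref{eq-f} gives $f(u)=G_{a(v)}(u)$.
\end{proof}

\emph{Transitions.} Write $L_{z,a}(u)=c_1v^1+c_2v^2+c_3e+c_4$, and define
\[
q(\cdot|z,a)=\bigl(\tfrac15,\tfrac15,\tfrac15,\tfrac15,\tfrac15\bigr)+\varepsilon\,\bigl(c_1,\,c_2,\,c_3,\,c_4,\,-c_1-c_2-c_3-c_4\bigr).
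\]
If $\bar\phi_u$ denotes the average of the five entries of $\phi_u$, then
\begin{equation}\label{eq-q}
\sum_{z'\in Z}q(z'|z,a)\,\phi_u(z')=\bar\phi_u+\varepsilon L_{z,a}(u).
\end{equation}
The terminal payoff is $r=\phi_{u^*}$, where $u^*=(v^*,0)$.

As $\varepsilon\to0$, all vectors $q(\cdot|z,a)$ tend to the uniform distribution, uniformly in $\theta$. For $t\ge2$, the distribution of $s_t$ is a mixture of these vectors. So we can fix a rational $\varepsilon>0$ such that $q$ is positive and, for all $\theta$, all strategies $\sigma,\tau$ and all $t\ge2$,
\begin{equation}\label{eq-small}
\bigl|\EE_\tau[L_{s_t,a^*}(u^*)]-\EE_\sigma[L_{s_t,a^*}(u^*)]\bigr|<1.
\end{equation}
Let $\calM_\theta$ be the MDP given by Lemma~\ref{lem-doob}, with one small rational $\eta$ for all $\theta$. Since $r$ does not depend on $\theta$, this is a six-state family. Its transition probabilities out of $Z$ tend to $1/6$ as $\varepsilon,\eta\to0$. By the lemma, we may work with the terminal payoff from now on.

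\emph{Backward induction.} For $u\in Q$ let $J_t(\tau,u)=\EE_\tau[\phi_u(s_t)]$. This is affine in $u$, and $J_t(\tau,u^*)=J_t(\tau)$. Put $\kappa(u)=\bar\phi_u+\varepsilon\Lambda(u)$. By \eqref{eq-f} and \eqref{eq-q},
\begin{equation}\label{eq-bellman}
J_{t+1}(\tau,u)\le \kappa(u)+\varepsilon J_t(\tau,f(u)),
\end{equation}
with equality if and only if $a_t$ is $\PP_\tau$-almost surely greedy for $u$ in $s_t$. Since $J_1$ does not depend on the strategy, iterating \eqref{eq-bellman} gives the following.

\begin{claim}\label{cl-greedy}
Let $u_1,\ldots,u_T\in Q$ satisfy $u_t=f(u_{t+1})$ for $t<T$. A strategy maximizes $J_T(\cdot,u_T)$ if and only if, at each period $t<T$, its action is almost surely greedy for $u_{t+1}$.
\end{claim}

\bigskip
\noindent\textbf{Proof of Step 3:} Let $(v_t)$ be a regular backward run, and put $u_t=(v_t,0)$. Let $\sigma$ play the cell $a(v_{t+1})$ at period $t$, in every state. By Claim~\ref{cl-f}(iv), $u_t=f(u_{t+1})$, and $\sigma$ plays the only action that is greedy for $u_{t+1}$.

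Take $T$ as in \eqref{eq-regular}. Since $f(u^*)=(g(v^*),0)$, there is $\alpha\in[0,1]$ with $u_T=\alpha f(u^*)+(1-\alpha)u^*$. By \eqref{eq-bellman} and Claim~\ref{cl-greedy}, every strategy $\tau$ satisfies
\begin{align*}
\alpha J_{T+1}(\tau)+(1-\alpha)\varepsilon J_T(\tau)
&\le\alpha\kappa(u^*)+\varepsilon J_T(\tau,u_T)\\
&\le\alpha\kappa(u^*)+\varepsilon J_T(\sigma,u_T)
=\alpha J_{T+1}(\sigma)+(1-\alpha)\varepsilon J_T(\sigma).
\end{align*}
The equality holds because at period $T$ the strategy $\sigma$ plays $a^*$, which is greedy for $u^*$. The second inequality is strict unless $\tau$ almost surely plays as $\sigma$ does at all periods before $T$.

Now suppose that $J_t(\tau)\ge J_t(\sigma)$ for all large $t$. As $T$ can be taken arbitrarily large, $\tau$ almost surely plays as $\sigma$ does at every period. Then $J_t(\tau)=J_t(\sigma)$ for all $t$. So $\sigma$ is strongly overtaking optimal. Together with Step~1, this proves part~(a) of Theorem~\ref{thm-tree}.

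\bigskip
\noindent\textbf{Proof of Step 4:} Let $\sigma$ be overtaking optimal.

\begin{claim}\label{cl-support}
For every $T\in\NN$ there is $u\in Q$ such that $\sigma$ maximizes $J_T(\cdot,u)$.
\end{claim}

\begin{proof}
Suppose that this fails for some $T$. The distributions of $s_T$ that strategies can induce form a compact convex set $X$, and
\[
\min_{u\in Q}\ \max_{\mu\in X}\ \Bigl(\sum_{z\in Z}\mu(z)\phi_u(z)-J_T(\sigma,u)\Bigr)>0 .
\]
The expression in brackets is affine in $\mu$ and in $u$, and $Q$ is compact and convex. By the minimax theorem there is a strategy $\tau$ for which
\begin{equation}\label{eq-lead}
J_t(\tau,u)>J_t(\sigma,u)\qquad\text{for all }u\in Q
\end{equation}
holds at $t=T$. This depends only on how $\tau$ plays before period $T$. We redefine $\tau$ from period $T$ on, one period at a time, so that \eqref{eq-lead} persists.

Suppose that $\tau$ has been fixed before period $t$ and satisfies \eqref{eq-lead} at $t$. Take $u\in Q$, and recall that $f(u)\in Q$. If $\tau$ plays greedily for $u$ at period $t$, then \eqref{eq-bellman} gives
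\[
J_{t+1}(\tau,u)=\kappa(u)+\varepsilon J_t(\tau,f(u))>\kappa(u)+\varepsilon J_t(\sigma,f(u))\ge J_{t+1}(\sigma,u).
\]
The difference $J_{t+1}(\tau,u)-J_{t+1}(\sigma,u)$ is affine in $u$. It is also affine in the rule used at period $t$, which we take to be a mixed action for each state. By the minimax theorem again, a single rule makes the difference positive for all $u\in Q$.

The resulting strategy satisfies \eqref{eq-lead} for all $t\ge T$. Taking $u=u^*$ shows that it overtakes $\sigma$, a contradiction.
\end{proof}

\begin{claim}\label{cl-often}
$\PP_\sigma(a_t=a^*)>0$ for infinitely many $t$.
\end{claim}

\begin{proof}
Let $\tau$ always play $a^*$. If $t\ge2$ and $\PP_\sigma(a_t=a^*)=0$, then \eqref{eq-q}, Claim~\ref{cl-f}(iv) and \eqref{eq-small} give
\begin{align*}
J_{t+1}(\tau)-J_{t+1}(\sigma)&=\varepsilon\bigl(\EE_\tau[L_{s_t,a^*}(u^*)]-\EE_\sigma[L_{s_t,a_t}(u^*)]\bigr)\\
&\ge\varepsilon\bigl(\EE_\tau[L_{s_t,a^*}(u^*)]-\EE_\sigma[L_{s_t,a^*}(u^*)]+1\bigr)>0.
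\end{align*}
As $\tau$ does not overtake $\sigma$, this cannot happen for all large $t$.
\end{proof}

Let $F_T$ be the set of sequences $(u_t)\in Q^\NN$ such that, for all $t<T$, we have $u_t=f(u_{t+1})$ and $a_t$ is $\PP_\sigma$-almost surely greedy for $u_{t+1}$. These sets are closed and decrease with $T$. They are nonempty by Claims~\ref{cl-f}(i), \ref{cl-greedy} and~\ref{cl-support}. By compactness some sequence $u_t=(v_t,e_t)$ belongs to all of them.

By Claim~\ref{cl-often}, there are infinitely many $t$ such that $a^*$ is greedy for $u_t$ in some state. Let $t_0$ be one of them. Claim~\ref{cl-f}(ii) gives $e_{t_0}<1$, and Claim~\ref{cl-f}(i) gives $e_{t+1}\le e_t$ for all $t$. So $f^3(u_t)=e_{t-1}<1$ for every $t>t_0$, and Claim~\ref{cl-f}(iii) applies to these $u_t$. It shows that $(v_t)_{t>t_0}$ is a backward run, and that $a(v_t)=a^*$ whenever $t>t_0$ and $a^*$ is greedy for $u_t$ in some state. The run is therefore recurrent, and Step~1 turns it into a branch with value $\theta$.

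It remains to recover this branch from $\sigma$. Let $\pi_t$ be the distribution of the action that $\sigma$ chooses at period $t$ when the states $s_2,\ldots,s_t$ are all set equal to $5$. Its entries are polynomials in finitely many probabilities of $\sigma$, and do not involve $\theta$. Since $q$ is positive, $\pi_t(a)>0$ implies $\PP_\sigma(s_t=5,\,a_t=a)>0$ for $t\ge2$. By Claim~\ref{cl-f}(iii), $\pi_t$ is therefore concentrated on $a(v_{t+1})$ for all large $t$. So $\sigma$ computes a tail of the sequence of cells, and with it the branch.

To define $\beta$ on all of $\Sigma$, take at each period the most likely action under $\pi_t$, breaking ties in a fixed order, and apply the decoding of Step~1. This map is Borel. Part~(b) follows, and Theorem~\ref{thm-tree} is proved.\hfill$\Box$

\section{Reachability objectives: The existence problem}

We now show that the upper bounds in Theorem~\ref{thm-upper} are attained. The statements below hold at every initial state of the MDPs concerned.

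\begin{theorem}\label{thm-universal}
There is a six-state family $(\calM_{\xi,\theta})_{(\xi,\theta)\in[0,1]^2}$ with the following property. For every analytic set $E\subseteq[0,1]$ there is $\xi\in[0,1]$ such that
\begin{itemize}
\item if $\theta\in E$, then $\calM_{\xi,\theta}$ has a strongly overtaking optimal strategy;
\item if $\theta\notin E$, then $\calM_{\xi,\theta}$ has no overtaking optimal strategy.
\end{itemize}
For the state and action sets of this family, the set of transition laws that admit an overtaking optimal strategy is complete analytic, and hence not Borel. The same holds for strong overtaking optimality.
\end{theorem}

\begin{proof}
The parameter $\xi$ will code an arbitrary tree. Let $\nu_1,\nu_2,\ldots$ be a computable list of all finite sequences from $\{0,1\}\times\NN$. For a tree $\calU$ on $\{0,1\}\times\NN$, let $\xi(\calU)$ be the number whose binary digits in positions $3j-2$, $3j-1$ and $3j$ are $0$, $1$ and $\mathbf 1_{\{\nu_j\in\calU\}}$. This number has only one binary expansion.

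Let $\calT$ consist of the sequences $((b'_i,b_i,m_i))_{i\le h}$ from $\{0,1\}^2\times\NN$ such that $b'_{3j}=1$ whenever $3j\le h$ and $\nu_j$ is an initial segment of $((b_i,m_i))_{i\le h}$. This is a computable tree. Its branches with value $(\xi(\calU),\theta)$ are exactly the sequences in which $(b'_i)$ is the expansion of $\xi(\calU)$ and $((b_i,m_i))$ is a branch of $\calU$ with value $\theta$.

Take the family that Theorem~\ref{thm-tree} provides for $\calT$. Given $E$, choose by (F1) a tree $\calU$ whose branches have $E$ as their set of values, and put $\xi=\xi(\calU)$. This proves the first assertion.

The two sets of transition laws are analytic by Theorem~\ref{thm-upper}. They are complete, because $\theta\mapsto\calM_{\xi,\theta}$ is continuous and $E$ may be any analytic subset of the Cantor set.
\end{proof}

The number $\xi$ is in general irrational. The next theorem concerns rational data.

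\begin{theorem}\label{thm-rational}
\begin{itemize}
\item[(a)] There is a six-state family $(\calM_\theta)_{\theta\in[0,1]}$ such that the set of $n\in\NN$ for which $\calM_{2^{-n}}$ has an overtaking optimal strategy is $\Sigma^1_1$-complete. Strong overtaking optimality gives the same set.
\item[(b)] There is a six-state MDP with rational transition probabilities that has a strongly overtaking optimal strategy, and in which every hyperarithmetical strategy is overtaken.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take the trees $\calT_n$ from (F3). Let $\calT$ consist of the sequences $((b_i,m_i))_{i\le h}$ in which at most one bit equals $1$, and in which $b_n=1$ implies $(m_{n+1},\ldots,m_h)\in\calT_n$. This tree is computable. It has a branch with value $2^{-n}$ if and only if $\calT_n$ has a branch. Now apply Theorem~\ref{thm-tree}.

(b) Take the tree from (F4), and attach the bit $0$ to every term. Apply Theorem~\ref{thm-tree} and consider $\calM_0$. It has a strongly overtaking optimal strategy, because the tree has a branch. A hyperarithmetical overtaking optimal strategy would compute a branch, and that branch would be hyperarithmetical.
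\end{proof}

Even when existence is guaranteed, it may be impossible to solve a family of MDPs by a Borel rule.

\begin{theorem}\label{thm-selection}
In the family of Theorem~\ref{thm-universal} there is $\xi$ such that $\calM_{\xi,\theta}$ has a strongly overtaking optimal strategy for every $\theta\in[0,1]$, but no Borel map assigns to each $\theta$ an overtaking optimal strategy of $\calM_{\xi,\theta}$.
\end{theorem}

\begin{proof}
Take $C_1,C_2$ from (F2). By (F1), for $i=1,2$ the set $[0,1]\setminus C_i$ is the set of values of the branches of a tree $\calU_i$. In each branch of $\calU_i$, keep the bits and replace $(m_1,m_2,\ldots)$ by $(i,m_1,m_2,\ldots)$. The sequences obtained for $i=1,2$ together form a closed set, so they are the branches of a tree $\calU$. Let $\xi=\xi(\calU)$. Since $C_1$ and $C_2$ are disjoint, every $\theta$ is the value of a branch of $\calU$. This gives existence.

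Suppose that $\theta\mapsto\sigma_\theta$ is a Borel choice of overtaking optimal strategies. The set of $\theta$ for which the branch $\beta(\sigma_\theta)$ has $m_1=2$ is then Borel. It contains $C_1$ and is disjoint from $C_2$, which contradicts (F2).
\end{proof}

A universally measurable choice does exist. This follows from Theorem~\ref{thm-upper}(a) and the Jankov--von Neumann theorem, by which every Borel subset of a product of Polish spaces has a universally measurable selection on its projection (Kechris, 1995, Sections 18 and 21).

\section{Safety objectives}

\noindent\textbf{Theorem~\ref{thm-upper}:} The proof applies without change. It only uses that $J_t$ is a fixed linear function of the distributions of finitely many pairs $(s_n,a_n)$, with computable rational coefficients in part (c).\medskip

\noindent\textbf{Example~\ref{ex} and Theorems~\ref{thm-tree}, \ref{thm-universal}, \ref{thm-rational} and~\ref{thm-selection}:} The objective enters the constructions only through Lemma~\ref{lem-doob}. Take $w=1+\eta r$ there. Then \eqref{eq-doob} holds with $1+\eta J_t(\sigma)$ as its last factor, so the probability of having avoided $s^*$ increases with the expected terminal payoff. All these statements therefore hold for safety objectives.\medskip

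\noindent\textbf{MDPs with payoffs:} Fix a rational discount factor $\delta\in(0,1]$, and compare strategies by their expected discounted sums of payoffs over the first $t$ periods. For $\delta=1$ this is the same as comparing average payoffs. Given an MDP with a terminal payoff, let action $a$ in state $z$ pay
\[
\delta\sum_{z'\in Z}q(z'|z,a)\,r(z')-r(z).
\]
The expected sum over the first $t$ periods telescopes to $\delta^tJ_{t+1}(\sigma)-r(s_1)$, so the overtaking relations are unchanged. Our theorems thus hold in this model too, with five states, and with the payoffs counted among the data of the MDP.

\section{Concluding remarks}

By \eqref{eq-doob}, in our six-state MDPs the probability of not yet having reached $s^*$ is of exact order $(5/6)^t$ under every strategy. Ties of this kind between absorption rates are what the genericity assumption of AFPS excludes. Our results describe what can happen at such ties, and do not bear on their question about generic MDPs.

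We do not know the least number of states for which the existence set can fail to be Borel. We also do not know the complexity of existence for the deterministic MDPs of AFPS, in which each action leads to at most one non-target state. Our construction needs actions with several possible non-target successors.

For zero-sum games with perfect information, AFPS suggest looking for pairs of pure stationary strategies that are overtaking optimal against each other. An MDP is such a game in which one player has no choices. Example~\ref{ex} therefore shows that the restriction to stationary strategies loses solutions. If the restriction is dropped, then by Theorem~\ref{thm-universal} no Borel condition on the game characterizes the existence of a solution.

\section*{References}

\noindent Ashkenazi-Golan G, Flesch J, Predtetchinski A, Solan E (2019): Reachability and safety objectives in Markov decision processes on long but finite horizons. arXiv:1911.05578.\medskip

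\noindent Balaji N, Kiefer S, Novotn\'y P, P\'erez GA, Shirmohammadi M (2019): On the complexity of value iteration. \emph{Proceedings of ICALP 2019}. arXiv:1807.04920.\medskip

\noindent Br\'azdil T, Bro\v{z}ek V, Forejt V, Ku\v{c}era A (2006): Stochastic games with branching-time winning objectives. \emph{Proceedings of LICS 2006}, 349--358.\medskip

\noindent Denardo EV, Rothblum UG (1979): Overtaking optimality for Markov decision chains. \emph{Mathematics of Operations Research} 4, 144--152.\medskip

\noindent Derman C, Strauch RE (1966): A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37, 276--278.\medskip

\noindent Flesch J, Predtetchinski A, Solan E (2017): Sporadic overtaking optimality in Markov decision problems. \emph{Dynamic Games and Applications} 7, 212--228.\medskip

\noindent Harel D (1986): Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{Journal of the ACM} 33, 224--248.\medskip

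\noindent Kechris AS (1995): \emph{Classical Descriptive Set Theory}. Springer, New York.\medskip

\noindent Koiran P, Cosnard M, Garzon M (1994): Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science} 132, 113--128.\medskip

\noindent Kuhn HW (1953): Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 193--216.\medskip

\noindent M\'eder Z, Flesch J, Peeters R (2012): Optimal choice for finite and infinite horizons. \emph{Operations Research Letters} 40, 469--474.\medskip

\noindent Moore C (1990): Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64, 2354--2357.\medskip

\noindent Nowak AS, Vega-Amaya O (1999): A counterexample on overtaking optimality. \emph{Mathematical Methods of Operations Research} 49, 435--439.\medskip

\noindent Piribauer J, Baier C (2023): Positivity-hardness results on Markov decision processes. arXiv:2302.13675.\medskip

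\noindent Rogers H (1967): \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, New York.\medskip

\noindent Stern LE (1984): Criteria of optimality in the infinite-time optimal control problem. \emph{Journal of Optimization Theory and Applications} 44, 497--508.\medskip

\noindent Varonka A, Watanabe K (2025): On piecewise affine reachability with Bellman operators. arXiv:2502.19923.\medskip

\noindent Wald A (1950): \emph{Statistical Decision Functions}. Wiley, New York.

\end{document}
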